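# The Price of Partial Observation in Online Change Detection for Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of observing only $m$ of $p$ exponential-family data streams whose natural parameters share $k<m$ Gaussian background factors. The cost is the ratio of the optimal detection delays under partial and full observation, for a known change, as the average run length tends to infinity. For Gaussian data, known arguments bound this ratio by $(p-k)/(m-k)$. We first construct binomial streams, with many trials per observation and $p$ a multiple of $k+1$, on which the ratio is at least $(1-\delta)(p/m)^{k+1}$ for any given $\delta>0$. No sensor allocation strategy can avoid this loss. Then, for every exponential family whose variance grows at most exponentially in the natural parameter, we show that uniformly random allocation has ratio at most $\binom{p}{k+1}/\binom{m}{k+1}+o(1)$ in two regimes: strong signals, and small changes with large counts. The two bounds agree within a factor $1+k(k+1)/m$ when $m\ge k(k+1)$. Last, we prove lower bounds with exponent $\lfloor k/2\rfloor+1$ for Poisson data with large counts and exponent $k$ for Bernoulli data.

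**Keywords:** sequential change detection • partially observable data • exponential family • latent factors • lower bound

## 1. Introduction

Sequential change detection aims to raise an alarm soon after the distribution of a data stream changes, while keeping false alarms rare. When the stream has $p$ variables and only $m$ can be read at each time point, the scheme must also decide which variables to read. This is the partially observable sequential change detection (POSCD) problem.

Guo et al. (2024) proposed a POSCD framework for exponential families. The natural parameter is the sum of a low-rank Gaussian background, redrawn at every time point, and a change built from abnormal bases. Sensors are allocated by Thompson sampling. The same procedure is applied to Gaussian, Poisson, and binomial data, and its theory describes which variables are selected in the limit. It does not say how close this procedure, or any improvement of it, can come to the delay available under full observation.

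We call the limiting ratio of the optimal delays with $m$ and with $p$ sensors the *price of partial observation*. For independent streams the price is at most $p/m$. For arbitrary dependent streams it can be infinite, as when only the parity of $p$ fair bits changes. For Gaussian streams with $k<m$ background factors it is at most $(p-k)/(m-k)$. One might therefore expect a background of small rank to be nearly harmless in every exponential family.

We show that it is not. A binomial sensor is informative only while the background keeps it away from saturation, so different time points need different sensors. The sensors must be chosen before the background is drawn. Each factor can then cost a further multiple of $p/m$, and this is essentially the most it can cost in the regimes we treat.

The table summarizes the results. Here $\kappa=\binom{m}{k+1}/\binom{p}{k+1}$, the number $\delta>0$ is arbitrary, and the lower bounds assume the divisibility conditions on $p$ given in Section 5.

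| Data | Bound on the price | Scope |
|---|---|---|
| Gaussian | $\le (p-k)/(m-k)$ | all models (known argument) |
| Any family satisfying (A) below | $\le 1/\kappa+o(1)$ | strong signals, or small changes with large counts |
| Binomial | $\ge(1-\delta)(p/m)^{k+1}$ | some models, many trials |
| Poisson | $\ge(1-\delta)((p-r)/m)^{r+1}$, $r=\lfloor k/2\rfloor\ge1$ | some models, large counts |
| Bernoulli | $\ge(1-\delta)(p/2m)^{k}$ | some models, strong signals |

For example, take $p=1{,}000$, $m=100$, and $k=3$. The Gaussian price is below 10.3. For small changes with large counts, the worst binomial price lies between 10,000 and 10,563. The upper bound is attained by choosing sensors uniformly at random. In this worst-case sense, no adaptive strategy improves on blind sampling by as much as 6%.

The rest of the article is organized as follows. Section 2 reviews related work, and Section 3 formulates the problem. Section 4 gives the upper bounds. Section 5 treats Gaussian, Poisson, and binomial data and contains the lower bounds. Section 6 concludes. Proofs are in the appendices.

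## 2. Literature Review

### 2.1. Partially Observable Sequential Change Detection

Liu et al. (2015) allocated sensors by ranking local statistics, and Zhang and Mei (2023) used Thompson sampling. Xu et al. (2021) showed that, with independent streams of which one changes, reading one stream at a time causes no first-order loss. Building on Lai (1998), Veeravalli et al. (2024) proved that the optimal delay under controlled sensing is governed by the largest Kullback–Leibler (KL) divergence among the actions. Chaudhuri et al. (2024) treated dependent channels, and Liu et al. (2026) obtained first-order optimality for partially observed Gaussian functional data. These last three works benchmark against the best subset of $m$ sensors. Our question is how much information that subset can lose. To our knowledge, no superlinear lower bound, and no upper bound for general exponential families, was previously available for the model of Guo et al. (2024).

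### 2.2. Subset Selection and Experimental Design

For linear Gaussian models, greedy deletion and volume sampling select $m$ of $p$ rows in dimension $d$ at a variance cost of $(p-d+1)/(m-d+1)$ (de Hoog and Mattheij 2007, Avron and Boutsidis 2013, Dereziński and Warmuth 2017). The Gaussian bound above is the case $d=k+1$. Nikolov et al. (2022) gave approximation algorithms for the related design problem. In generalized linear models the information depends on the parameter, and Bayesian design averages over a prior (Chaloner and Verdinelli 1995). The criterion in our Theorem 2 is of this type.

### 2.3. Sources of the Proof Techniques

Lemma 1 uses the decomposition of a linear dependence into elementary ones (Rockafellar 1969), a form of Carathéodory's theorem. Hanneke et al. (2025) used a related theorem for convex functions to select training data. Lemma 3 is a nonasymptotic bound of the Laplace type familiar from Bayes mixtures (Clarke and Barron 1990). The orthogonal planes in our Poisson example are borrowed from Lenz's construction in distance geometry (see Erdős 1960).

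## 3. General POSCD Framework

Write $[p]=\{1,\ldots,p\}$. A subscript $Z\subseteq[p]$ extracts coordinates or rows, $\mathbf e_j$ is the $j$th unit vector, and $\varphi$ is the standard normal density.

### 3.1. Composite Decomposition

Let $b$ be the cumulant function of a nondegenerate natural exponential family with parameter space $\mathbb R$. Given $\boldsymbol\eta_t$, the variables $X_{it}$ are independent, and each is the average of $N$ draws with natural parameter $\eta_{it}$. Thus
$$p(x\mid\eta)\propto\exp\{N(x\eta-b(\eta))\}.$$
Gaussian, Poisson, and binomial data have $b(\eta)=\eta^2/2$, $e^\eta$, and $\log(1+e^\eta)$. The integer $N$ is then the precision, the exposure, and the number of trials, respectively. All three satisfy our standing assumption:

**(A)** $b''(\eta)\le Ce^{C|\eta|}$ for some constant $C$.

With change point $\tau$, the natural parameter is
$$\boldsymbol\eta_t=\mathbf c+\mathbf B\boldsymbol\theta_t+\mathbf a\,\mathbb I(t>\tau),\qquad \boldsymbol\theta_t\overset{iid}{\sim}N(\mathbf 0,\mathbf I_k).\tag{1}$$
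Here $\mathbf B\in\mathbb R^{p\times k}$ has rows $\mathbf v_i^\top$, and $\mathbf a\ne\mathbf 0$. This is the model of Guo et al. (2024) with $\mathbf c=\mathbf B_b\boldsymbol\theta_0$, $\mathbf B\mathbf B^\top=\mathbf B_b\boldsymbol\Sigma_0\mathbf B_b^\top$, and $\mathbf a=\mathbf B_a\boldsymbol\xi$. We allow an intercept basis with a nonrandom coefficient and do not count it in $k$. Throughout, $1\le k<m\le p$.

### 3.2. Detection Delay and Information

A scheme chooses a set $Z(t)$ of $m$ sensors from past observations and independent randomization, and it stops at a time $T$. We use Lorden's worst-case delay
$$\sup_\tau\operatorname{ess\,sup}\mathbb E_\tau[(T-\tau)^+\mid\mathcal F_\tau].$$
Let $\mathcal D_m(\gamma)$ be its infimum over schemes with average run length at least $\gamma$. The scheme may know $(\mathbf c,\mathbf B,\mathbf a)$ and has no computational limit. Our lower bounds therefore also apply to schemes that must learn $\mathbf a$.

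Let $I(Z)$ be the KL divergence of the postchange law of $\mathbf X_Z$ from its prechange law, with $\boldsymbol\theta$ integrated out. Put
$$I_m=\max_{|Z|=m}I(Z),\qquad \bar I_m=\binom pm^{-1}\sum_{|Z|=m}I(Z).$$
Both are positive, because $\mathbb EX_i$ changes whenever $a_i\neq0$.

We use two published facts. First, if the log-likelihood ratios of the finitely many actions have finite postchange second moments, then $\mathcal D_m(\gamma)\ge(1-o(1))\log\gamma/I_m$ as $\gamma\to\infty$ (Veeravalli et al. 2024, Theorem 1). Appendix A checks this condition. Second, for i.i.d. observations with divergence $I$, the cumulative sum (CUSUM) test has delay $(1+o(1))\log\gamma/I$ (Lorden 1971). Applying CUSUM to the best subset shows that the price of partial observation is
$$\rho=\lim_{\gamma\to\infty}\frac{\mathcal D_m(\gamma)}{\mathcal D_p(\gamma)}=\frac{I_p}{I_m}.$$
If each $Z(t)$ is drawn uniformly, the pairs $(Z(t),\mathbf X_{Z(t)})$ are i.i.d. on each side of the change. CUSUM then achieves the ratio $\bar\rho=I_p/\bar I_m\ge\rho$. This allocation uses no knowledge of the model, although the stopping rule does.

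## 4. Theoretical Properties

Both upper bounds rest on the following inequality.

**Lemma 1.** *Let $g_0,\ldots,g_p:\mathbb R^k\to[0,\infty)$ be convex and differentiable, and suppose their sum attains its minimum. If $Z$ is a uniformly random $m$-subset of $[p]$, then*
$$\mathbb E\inf_{\mathbf u}\Big\{g_0(\mathbf u)+\sum_{i\in Z}g_i(\mathbf u)\Big\}\ge\kappa\min_{\mathbf u}\sum_{i=0}^pg_i(\mathbf u).$$

### 4.1. Strong Signals

Let $b^*$ be the convex conjugate of $b$, and define the half-deviance
$$D(x,\eta)=N\{b(\eta)-x\eta+b^*(x)\}\ge0.$$
For a postchange observation $\mathbf X$ and an independent $\tilde{\boldsymbol\theta}\sim N(\mathbf 0,\mathbf I_k)$, put
$$M=\max_{j\in\{0,1\}}\mathbb E\sum_{i=1}^pD(X_i,\,c_i+ja_i+\mathbf v_i^\top\tilde{\boldsymbol\theta}).$$
This number measures the scale of the model. It is $O(N)$ when the family is fixed and $(\mathbf c,\mathbf B,\mathbf a)$ is bounded.

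**Theorem 1.** *Every model (1) satisfying (A) has*
$$\bar I_m\ge\kappa I_p-4m-2k\log(1+M).$$
*Consequently, $\limsup\bar\rho\le1/\kappa$ along any sequence of models with $p,m,k$ fixed and $I_p/\log(2+M)\to\infty$.*

Theorem 1 says that a random subset retains the fraction $\kappa$ of the information, up to an error that is only logarithmic in the scale of the model.

### 4.2. Small Changes with Large Counts

In the *small-change limit*, we fix the family and $(\mathbf c,\mathbf B,\mathbf a)$, replace the change by $\epsilon\mathbf a$, and let $\epsilon\to0$ and $N\epsilon\to\infty$. The signal strength $N\epsilon^2$ may tend to zero, to a constant, or to infinity. Define $w_i(\boldsymbol\theta)=b''(c_i+\mathbf v_i^\top\boldsymbol\theta)$ and
$$Q_Z(\boldsymbol\theta)=\min_{\mathbf u}\sum_{i\in Z}w_i(\boldsymbol\theta)(a_i-\mathbf v_i^\top\mathbf u)^2,\qquad J(Z)=\tfrac12\mathbb E\,Q_Z(\boldsymbol\theta).$$

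**Theorem 2.** *Assume (A). In the small-change limit, $I(Z)/(N\epsilon^2)\to J(Z)$ for every $Z$. If $\mathbf a$ is not in the column space of $\mathbf B$, then $\rho$ and $\bar\rho$ converge, and*
$$\lim\rho=\frac{J([p])}{\max_{|Z|=m}J(Z)}\le\lim\bar\rho\le\frac1\kappa.$$

Theorem 2 shows where the families differ. For Gaussian data the weights $w_i$ are constant, so the same subset is best for every background. For count data, the background decides which sensors carry weight.

## 5. Examples

The examples for large $N$ share one design, indexed by $L\to\infty$. Put $\beta=e^{-L/2}$ and fix a direction $\mathbf d_0\neq\mathbf 0$.

- *Target sensors* have $c_i=0$, $\mathbf v_i=\beta\mathbf d_0$, and $a_i=1$.
- Every other sensor has $a_i=0$ and $\mathbf v_i=\lambda_i\mathbf d_i$, where the direction $\mathbf d_i$ is fixed and $\lambda_i,c_i$ may depend on $L$.

The relative precision of a nontarget sensor is $\omega_i(\boldsymbol\theta)=\lambda_i^2w_i(\boldsymbol\theta)/\beta^2$. Call the sensor *active* at $\boldsymbol\theta$ if $\omega_i(\boldsymbol\theta)\to\infty$.

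**Lemma 2.** *Assume (A), and suppose that for almost every $\boldsymbol\theta$ each $\omega_i(\boldsymbol\theta)$ tends to $0$ or $\infty$. If $Z$ contains $n_0$ target sensors, then as $L\to\infty$,*
$$J(Z)\to\tfrac12b''(0)\,n_0\,\mathbb P\big(\mathbf d_0\in\operatorname{span}\{\mathbf d_i:i\in Z\text{ is active at }\boldsymbol\theta\}\big).$$

In words, the targets are useful only when the other selected sensors reveal the background along $\mathbf d_0$.

### 5.1. Gaussian Data

Every Gaussian model satisfies
$$\rho\le\frac{p-k}{m-k}.\tag{2}$$
This follows from the deletion argument of de Hoog and Mattheij (2007) and Avron and Boutsidis (2013), which Appendix D recalls for comparison.

### 5.2. Poisson Data

Let $r=\lfloor k/2\rfloor$ and $p=(r+1)n+r$. Take $n$ targets with $\mathbf d_0=\sum_{j=1}^r\mathbf e_{2j-1}$. Fix a level $H>0$ and distinct angles $\alpha_1,\ldots,\alpha_n\in(0,\pi/2)$. For each $j\in[r]$, add one reference sensor with $\eta=\theta_{2j}$ and a class of $n$ sensors with
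$$\eta_{j,i}=L(\theta_{2j-1}\cos\alpha_i+\theta_{2j}\sin\alpha_i-H-1),\qquad i\in[n].$$

**Theorem 3.** *Let $k\ge2$, $p=(r+1)n+r$, and $\delta\in(0,1)$. For suitable $H$ and $L$, this Poisson model satisfies, in the small-change limit,*
$$\lim\rho\ge(1-\delta)\Big(\frac{p-r}{m}\Big)^{r+1}.$$

Thus two background factors already make the worst-case Poisson price at least quadratic.

### 5.3. Binomial Data

Let $p=(k+1)n$. Choose $n$ disjoint bounded intervals $(t_i-s_i,t_i+s_i)$, each with standard normal probability $q=1/(n+2)$. Take $n$ targets with $\mathbf d_0=(1,\ldots,1)^\top$. For each $j\in[k]$, add a class of $n$ sensors with
$$\eta_{j,i}=L(\theta_j-t_i)/s_i,\qquad i\in[n].$$
Each class acts as a bank of instruments that measure one factor over different ranges.

**Theorem 4.** *Let $k+1$ divide $p$, and let $\delta\in(0,1)$. For large $L$, this binomial model satisfies, in the small-change limit,*
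$$\lim\rho\ge(1-\delta)(p/m)^{k+1}.$$

The loss occurs at every signal level. Taking $\epsilon$ to be a suitable multiple of $N^{-1/2}$ makes $I_p$ converge to any prescribed positive number. Taking $\epsilon=N^{-1/4}$ places the example in the regime of Theorem 1, so that theorem is equally sharp.

**Corollary 1.** *Let $k+1$ divide $p$. Over binomial models with $\mathbf a$ outside the column space of $\mathbf B$, the suprema of $\lim\rho$ and $\lim\bar\rho$ in the small-change limit both lie in $[(p/m)^{k+1},\,1/\kappa]$. The endpoints differ by a factor of at most $e^k$, and of at most $1+k(k+1)/m$ if $m\ge k(k+1)$.*

**Remark 1.** The limiting scores in Theorem 2 of Guo et al. (2024) favor the sensors most affected by the change. Here these are the targets. On any set of targets alone, the change is equivalent to shifting $\boldsymbol\theta$ by $\epsilon\mathbf d_0/(k\beta)$. Hence $I(Z)\le\epsilon^2/(2k\beta^2)$ for every $N$, whereas $\bar I_m$ has order $N\epsilon^2$. For $m\le n$, a rule that settles on the affected sensors collects less information than uniform sampling by a factor of order at least $N$.

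A superlinear price does not require many trials.

**Theorem 5.** *Fix the number of trials $N\ge1$, let $2k$ divide $p$, and let $\delta\in(0,1)$. There is a sequence of binomial models with $I_p/\log(2+M)\to\infty$ and*
$$\liminf\rho\ge(1-\delta)\Big(\frac p{2m}\Big)^k.$$

Together with Theorem 1, this places the worst-case exponent for Bernoulli data with strong signals between $k$ and $k+1$.

## 6. Conclusion

With $k$ background factors, partial observation can multiply the optimal delay for binomial data by about $(p/m)^{k+1}$, although the Gaussian bound is linear in $p$. For strong signals, and for small changes with large counts, no family satisfying (A) is essentially worse, and uniform allocation attains the bound. Any worst-case guarantee substantially better than this must restrict the model or use the best $m$-subset as its benchmark.

The lower bounds are worst-case statements and use steep loadings. We have not determined the exact exponents for Poisson and Bernoulli data. We also do not know whether a bound of order $(p/m)^{k+1}$ holds for weak signals with $N$ fixed, where Theorem 1 is uninformative.

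## Appendix A. Preliminaries and Proof of Lemma 1

The divergence of $p(\cdot\mid\eta)$ from $p(\cdot\mid\tilde\eta)$ is $N\,\mathrm{kl}(\eta,\tilde\eta)$, where
$$\mathrm{kl}(\eta,\tilde\eta)=b(\tilde\eta)-b(\eta)-b'(\eta)(\tilde\eta-\eta).$$
If $X\sim p(\cdot\mid\eta)$, the Chernoff bound on each side of the mean gives $\mathbb P(D(X,\eta)\ge t)\le2e^{-t}$. Integrating,
$$\mathbb ED(X,\eta)\le2,\qquad \mathbb Ee^{\lambda D(X,\eta)}\le1+\frac{2\lambda}{1-\lambda}\le e^{4\lambda}\quad(0\le\lambda\le\tfrac12).\tag{3}$$

Fix $Z$. For $j\in\{0,1\}$, define
$$F^j(\mathbf x,\mathbf u)=\sum_{i\in Z}D(x_i,c_i+ja_i+\mathbf v_i^\top\mathbf u),\qquad A^j(\mathbf x)=-\log\int e^{-F^j(\mathbf x,\mathbf u)}\varphi(\mathbf u)\,d\mathbf u.$$
The density $p(x\mid\eta)$ equals $e^{-D(x,\eta)}$ times a function of $x$. Hence the log-likelihood ratio of $\mathbf X_Z$ is $A^0-A^1$. Jensen's inequality gives $0\le A^j\le\int F^j\varphi$. Moreover,
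$$D(X,\tilde\eta)=D(X,\eta)+N\{b(\tilde\eta)-b(\eta)-X(\tilde\eta-\eta)\}.$$
Take $\eta$ to be the true natural parameter. The first term has an exponential tail. The second has a finite second moment, by (A) and the Gaussian tails of the factors. So the log-likelihood ratio has a finite second moment. The same identity gives $M\le2p+O(N)$ for bounded parameters.

**Proof of Lemma 1.** Let $\mathbf u^*$ minimize $\sum_{i=0}^p g_i$. The cone
$$K=\Big\{\mathbf t\in[0,\infty)^{p+1}:\sum_{i=0}^pt_i\nabla g_i(\mathbf u^*)=\mathbf 0\Big\}$$
contains the all-ones vector $\mathbf 1$. It is cut out of the orthant by $k$ equations, so its extreme rays have at most $k+1$ nonzero coordinates. Write $\mathbf 1=\sum_l\mathbf t^l$ with each $\mathbf t^l$ on an extreme ray.

Let $\mathbf t^Z\in K$ be the sum of those $\mathbf t^l$ that are supported in $Z\cup\{0\}$. Then $0\le t_i^Z\le1$. Nonnegativity and convexity give, for every $\mathbf u$,
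$$g_0(\mathbf u)+\sum_{i\in Z}g_i(\mathbf u)\ge\sum_{i=0}^pt_i^Zg_i(\mathbf u)\ge\sum_{i=0}^pt_i^Zg_i(\mathbf u^*).$$
A given set of at most $k+1$ sensors lies in $Z$ with probability at least $\kappa$. Thus $\mathbb Et_i^Z\ge\kappa$ for every $i$. Since $g_i(\mathbf u^*)\ge0$, taking expectations proves the lemma. ∎

## Appendix B. Proof of Theorem 1

Define $G_Z^j(\mathbf x)=\min_{\mathbf u}\{\|\mathbf u\|^2/2+F^j(\mathbf x,\mathbf u)\}$ and $R=1+k\log(1+M)$. Expectations here are postchange.

**Lemma 3.** *For every $Z$,*
$$\mathbb EG_Z^0-R-k/2-2|Z|\le I(Z)\le\mathbb EG_Z^0+R.$$

**Proof.** Let $\mathbf u^*$ attain $G_Z^j$. Strong convexity gives
$$\|\mathbf u\|^2/2+F^j(\mathbf x,\mathbf u)\ge G_Z^j+\|\mathbf u-\mathbf u^*\|^2/2,$$
so $A^j\ge G_Z^j$.

For the reverse bound, let $s=1/(1+M)$, and let $\nu$ be the law of $(1-s)\mathbf u^*+s\tilde{\boldsymbol\theta}$. The Gibbs variational inequality gives $A^j\le\mathrm{KL}(\nu\|\varphi)+\int F^jd\nu$. Direct calculation gives
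$$\mathrm{KL}(\nu\|\varphi)\le\|\mathbf u^*\|^2/2+k\log(1/s).$$
Convexity and nonnegativity of $F^j$ give
$$\int F^jd\nu\le F^j(\mathbf x,\mathbf u^*)+s\int F^j\varphi.$$
Taking expectations yields $\mathbb EG_Z^j\le\mathbb EA^j\le\mathbb EG_Z^j+R$.

Finally, inserting the true factor $\boldsymbol\theta$ for $\mathbf u$ and using (3) shows that $0\le\mathbb EG_Z^1\le k/2+2|Z|$. The lemma follows from $I(Z)=\mathbb EA^0-\mathbb EA^1$. ∎

For each $\mathbf x$, apply Lemma 1 with $g_0=\|\mathbf u\|^2/2$ and $g_i=D(x_i,c_i+\mathbf v_i^\top\mathbf u)$. The average of $G_Z^0$ over $m$-subsets is at least $\kappa G_{[p]}^0$. Two applications of Lemma 3 give
$$\bar I_m\ge\kappa(I_p-R)-R-k/2-2m\ge\kappa I_p-4m-2k\log(1+M).$$
The last step uses $\kappa\le1$ and $2+k/2\le2m$. Dividing by $I_p$ gives the second assertion. ∎

## Appendix C. Proof of Theorem 2

Fix $Z$ and drop it from the notation. After projecting $\boldsymbol\theta$ onto the row space, we may assume that $\mathbf B$ has full column rank, possibly zero. Write
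$$\boldsymbol\eta=\mathbf c+\mathbf B\boldsymbol\theta,\qquad\boldsymbol\mu=b'(\boldsymbol\eta),\qquad\mathbf W=\operatorname{diag}(w_i).$$
The minimizer $\mathbf u^*(\boldsymbol\theta)$ defining $Q$ is smooth. The vector $\mathbf y=\mathbf W(\mathbf a-\mathbf B\mathbf u^*)$ satisfies
$$\mathbf B^\top\mathbf y=\mathbf 0,\qquad\mathbf a^\top\mathbf y=\mathbf y^\top\mathbf W^{-1}\mathbf y=Q.$$
Also $Q\le\mathbf a^\top\mathbf W\mathbf a$, which is integrable by (A). Fix a smooth, compactly supported cutoff $\chi(\boldsymbol\theta)\in[0,1]$.

**Upper bound.** Put $\boldsymbol\zeta=\chi\mathbf u^*$ and $S(\boldsymbol\theta)=\boldsymbol\theta+\epsilon\boldsymbol\zeta(\boldsymbol\theta)$. For small $\epsilon$, $S$ is a diffeomorphism. The prechange law can be generated by drawing $\boldsymbol\theta$ from the density $\varphi_S=(\varphi\circ S)\det\nabla S$ and using the natural parameter $\mathbf c+\mathbf BS(\boldsymbol\theta)$. Data processing and the chain rule give
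$$I\le\mathrm{KL}(\varphi\|\varphi_S)+N\,\mathbb E\sum_i\mathrm{kl}(\eta_i+\epsilon a_i,\ \eta_i+\epsilon\mathbf v_i^\top\boldsymbol\zeta).$$
The first term equals $\epsilon\,\mathbb E[\boldsymbol\theta^\top\boldsymbol\zeta-\operatorname{div}\boldsymbol\zeta]+O(\epsilon^2)$. The expectation vanishes by Gaussian integration by parts.

For the second term, use Taylor's formula and dominated convergence, and then convexity of the square. Since $N\to\infty$,
$$\limsup\frac I{N\epsilon^2}\le\tfrac12\mathbb E\sum_iw_i(a_i-\chi\mathbf v_i^\top\mathbf u^*)^2\le\tfrac12\mathbb E[\chi Q+(1-\chi)\mathbf a^\top\mathbf W\mathbf a].$$
Letting $\chi\uparrow1$ gives the upper bound $J$.

**Lower bound.** We use the Donsker–Varadhan inequality $I\ge\mathbb E_1f-\log\mathbb E_0e^f$ for bounded $f$. The subscripts 1 and 0 denote the postchange and prechange laws.

*Step 1: the test function.* For $\mathbf x$ in the open box $\Omega=b'(\mathbb R)^Z$, set
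$$\hat{\boldsymbol\eta}=(b')^{-1}(\mathbf x),\qquad\hat{\boldsymbol\theta}=\mathbf B^+(\hat{\boldsymbol\eta}-\mathbf c),\qquad\mathbf z=\hat{\boldsymbol\eta}-\mathbf c-\mathbf B\hat{\boldsymbol\theta},$$
where $\mathbf B^+$ is the pseudoinverse. Take a smooth, compactly supported $\psi\ge0$ with $\psi(\mathbf 0)=1$, and define
$$g(\mathbf x)=\chi(\hat{\boldsymbol\theta})\psi(\mathbf z)\,\mathbf y(\hat{\boldsymbol\theta})^\top\mathbf z,\qquad s(\mathbf x)=\tfrac12\chi(\hat{\boldsymbol\theta})^2\psi(\mathbf z)Q(\hat{\boldsymbol\theta}).$$
Both functions are smooth with compact support in $\Omega$. Extend them by zero. At $\boldsymbol\mu=\boldsymbol\mu(\boldsymbol\theta)$ we have $g(\boldsymbol\mu)=0$ and $\nabla g(\boldsymbol\mu)=\mathbf h:=\chi\mathbf W^{-1}\mathbf y$. Furthermore,
$$\mathbf h^\top\mathbf W\mathbf h=\chi^2Q=2s(\boldsymbol\mu),\qquad\mathbf h^\top\mathbf W\mathbf a=\chi Q.$$
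Fix $\delta\in(0,1)$, and put $f=N\epsilon g-(1+\delta)N\epsilon^2s$.

*Step 2: two pointwise bounds.* Let $\Delta=N^{-1}\sum_iD(x_i,\eta_i)$, which does not depend on $N$. We claim that, for some constant $C_1$ and all $\mathbf x,\boldsymbol\theta$,
$$g(\mathbf x)\le\mathbf h^\top(\mathbf x-\boldsymbol\mu)+C_1\Delta,\qquad s(\mathbf x)\ge s(\boldsymbol\mu)-\delta-C_1\Delta.\tag{4}$$
Choose a compact box $K\subset\Omega$ whose interior contains the supports of $g$ and $s$.

Suppose $\boldsymbol\mu\in K$. As a function of $\mathbf x$, $\Delta$ is convex, has minimum zero at $\boldsymbol\mu$, and is uniformly strongly convex near $K$. It is therefore at least a positive constant times $\min(\|\mathbf x-\boldsymbol\mu\|^2,\|\mathbf x-\boldsymbol\mu\|)$. Then (4) follows because $g$, $s$, and their first two derivatives are bounded.

Suppose $\boldsymbol\mu\notin K$. Then $\mathbf h=\mathbf 0$ and $s(\boldsymbol\mu)=0$. Each $D(x_i,\eta_i)$ increases as $\mu_i$ moves away from $x_i$. Hence $\Delta$ is bounded away from zero for $\mathbf x$ in the support of $g$, and (4) follows again.

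*Step 3: before the change.* By (4), for $\epsilon\le1$,
$$f\le N\epsilon\,\mathbf h^\top(\mathbf X-\boldsymbol\mu)-(1+\delta)N\epsilon^2(s(\boldsymbol\mu)-\delta)+3C_1\epsilon N\Delta.$$
Condition on $\boldsymbol\theta$, and apply Hölder's inequality with exponents $1+\delta$ and $(1+\delta)/\delta$ to the two random terms. The linear term contributes
$$\frac N{1+\delta}\sum_i\mathrm{kl}\big(\eta_i,\ \eta_i+(1+\delta)\epsilon h_i\big)=(1+\delta)N\epsilon^2s(\boldsymbol\mu)+O(N\epsilon^3)$$
to $\log\mathbb E_0[e^f\mid\boldsymbol\theta]$. This is uniform in $\boldsymbol\theta$ because $\mathbf h$ has compact support. For small $\epsilon$, the last term contributes $O(\epsilon)$, by (3). Hence
$$\log\mathbb E_0e^f\le2\delta N\epsilon^2+O(N\epsilon^3+\epsilon).$$

*Step 4: after the change.* Assumption (A) gives $\mathbb E_1\|\mathbf X-\boldsymbol\mu\|^2=O(\epsilon^2+1/N)$. Since $g$ has a bounded Hessian and $s$ is Lipschitz,
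$$\mathbb E_1g=\epsilon\,\mathbb E[\chi Q]+O(\epsilon^2+1/N),\qquad\mathbb E_1s=\tfrac12\mathbb E[\chi^2Q]+o(1).$$
Using $\epsilon\to0$ and $N\epsilon\to\infty$, we obtain
$$\liminf\frac I{N\epsilon^2}\ge\mathbb E[\chi Q]-\tfrac{1+\delta}2\mathbb E[\chi^2Q]-2\delta.$$
Letting $\delta\downarrow0$ and $\chi\uparrow1$ gives the lower bound $J$.

**The ratio.** If $\mathbf a$ is outside the column space of the full matrix $\mathbf B$, then $J([p])>0$. For each $\boldsymbol\theta$, apply Lemma 1 with $g_0=0$ and $g_i=w_i(a_i-\mathbf v_i^\top\mathbf u)^2$. The average of $J(Z)$ over $m$-subsets is then at least $\kappa J([p])$, which proves the remaining assertions. ∎

## Appendix D. Proofs for Section 5

**Proof of Lemma 2.** The case $n_0=0$ is immediate. Otherwise, substituting $\mathbf z=\beta\mathbf u$ gives
$$Q_Z=\min_{\mathbf z}\Big\{n_0b''(\beta\mathbf d_0^\top\boldsymbol\theta)(1-\mathbf d_0^\top\mathbf z)^2+\sum_i\omega_i(\mathbf d_i^\top\mathbf z)^2\Big\},$$
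where the sum runs over the nontargets in $Z$.

If $\mathbf d_0$ is outside the span of the active directions, choose $\mathbf z$ orthogonal to them with $\mathbf d_0^\top\mathbf z=1$. This shows that $Q_Z\to0$.

If $\mathbf d_0=\sum_i\xi_i\mathbf d_i$ over active sensors, the Cauchy–Schwarz inequality bounds the sum below by $(\mathbf d_0^\top\mathbf z)^2/\sum_i(\xi_i^2/\omega_i)$. The denominator tends to zero, so $Q_Z\to n_0b''(0)$.

In both cases $Q_Z\le n_0b''(\beta\mathbf d_0^\top\boldsymbol\theta)$. Dominated convergence completes the proof. ∎

**Proof of (2).** For Gaussian data,
$$2I(Z)=\min_{\mathbf u}\{\|\mathbf u\|^2+N\|\mathbf a_Z-\mathbf B_Z\mathbf u\|^2\}.$$
Let $r_i$ be the scaled residuals and $h_i<1$ the leverages of this ridge regression. Then $\sum_ir_i^2\le2I(Z)$ and $\sum_ih_i\le k$. Deleting sensor $i$ lowers the minimum by $r_i^2/(1-h_i)$. Averaging with weights $1-h_i$ shows that some deletion loses at most the fraction $1/(|Z|-k)$. Repeating from $|Z|=p$ down to $m$ retains at least the fraction $(m-k)/(p-k)$. ∎

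**Proof of Theorem 3.** A reference sensor has $\omega=e^{L+\theta_{2j}}$ and is always active. Sensor $(j,i)$, with unit direction $\mathbf d_{j,i}$, has
$$\omega=L^2\exp\{L(\mathbf d_{j,i}^\top\boldsymbol\theta-H)\}.$$
Up to a null set, it is active when $\mathbf d_{j,i}^\top\boldsymbol\theta>H$, and otherwise $\omega\to0$. Let $q$ be the probability of this event.

The span in Lemma 2 can contain $\mathbf d_0$ only if every class has an active selected sensor. Under full observation this is also sufficient. Different classes depend on independent coordinates. If $Z$ has $n_0$ targets and $n_j$ sensors from class $j$, the union bound and the AM–GM inequality give
$$\lim_LJ(Z)\le\tfrac12q^r\prod_{j=0}^rn_j\le\tfrac12q^r\Big(\frac m{r+1}\Big)^{r+1}.$$

Two sensors $i\ne l$ of one class are both active only if $(\mathbf d_{j,i}+\mathbf d_{j,l})^\top\boldsymbol\theta>2H$. This has probability $o(q)$ as $H\to\infty$, because $\|\mathbf d_{j,i}+\mathbf d_{j,l}\|<2$. Therefore
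$$\lim_LJ([p])=\tfrac12q^rn^{r+1}(1-o(1)).$$
Choose $H$ large and then $L$ large. Then $J([p])>0$, so $\mathbf a$ is outside the column space of $\mathbf B$. Theorem 2 gives the result, since $(r+1)n=p-r$. ∎

**Proof of Theorem 4.** For binomial data, $e^{-|\eta|}/4\le b''(\eta)\le e^{-|\eta|}$. So the relative precision of sensor $(j,i)$ is within a factor 4 of
$$(L/s_i)^2\exp\{L(1-|\theta_j-t_i|/s_i)\}.$$
It tends to infinity when $\theta_j$ lies in the $i$th interval, and to zero outside the closure of that interval.

The direction of this sensor is $\mathbf e_j$. The span in Lemma 2 therefore contains $\mathbf d_0$ exactly when every class has an active selected sensor. The intervals are disjoint and the factors are independent. If $Z$ has $n_0$ targets and $n_j$ sensors from class $j$, then
$$\lim_LJ(Z)=\tfrac18q^k\prod_{j=0}^kn_j.$$
The product equals $(p/(k+1))^{k+1}$ for $Z=[p]$. It is at most $(m/(k+1))^{k+1}$ for $|Z|=m$. Choose $L$ large, so that in particular $J([p])>0$, and apply Theorem 2. ∎

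**Proof of Corollary 1.** The interval follows from Theorems 2 and 4. Also,
$$\frac1\kappa=\prod_{l=0}^k\frac{p-l}{m-l}\le\Big(\frac pm\Big)^{k+1}\prod_{l=0}^k\Big(1-\frac lm\Big)^{-1}.$$
The product $\prod_{l=0}^k(1-l/m)$ is at least $(k+1)!/(k+1)^{k+1}\ge e^{-k}$. It is also at least $1-k(k+1)/(2m)$. Now use $(1-x)^{-1}\le1+2x$ for $0\le x\le1/2$. ∎

**Proof of Theorem 5.** Write $p=2kn$ and fix $\sigma>0$. For $j\in[k]$ and $i\in[n]$, sensor $(j,i)$ has $\eta=L(\theta_j-4\sigma i)$ and does not change. For $l\in[kn]$, sensor $(0,l)$ has
$$\eta=L\Big(\sum_j\theta_j-4\sigma l+\sigma\Big)\ \text{before},\qquad\eta=L\Big(\sum_j\theta_j-4\sigma l-\sigma\Big)\ \text{after}$$
the change. Let $L\to\infty$.

*Step 1: the limit of the information.* Uniformly in $x\in[0,1]$ and $\eta$,
$$D(x,\eta)=N\{x\eta_-+(1-x)\eta_+\}+O(1).$$
Hence $M=O(L)$, and Lemma 3 gives $I(Z)=\mathbb EG_Z^0+O(\log L)$. Write the prechange natural parameters as $L\ell_i(\boldsymbol\theta)$. For each of the finitely many possible $\mathbf x$,
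$$\frac{G_Z^0(\mathbf x)}{NL}\to V_Z(\mathbf x):=\inf_{\mathbf u}\sum_{i\in Z}\{x_i\ell_i(\mathbf u)_-+(1-x_i)\ell_i(\mathbf u)_+\}.$$
For the lower bound, drop the quadratic term. For the upper bound, insert a fixed near-minimizer.

The observation $\mathbf X$ converges in probability to the vector $\mathbf x(\boldsymbol\theta)\in\{0,1\}^p$ that indicates which postchange natural parameters are positive. Thus $I(Z)/(NL)\to\mathbb EV_Z(\mathbf x(\boldsymbol\theta))$.

*Step 2: evaluating the limit.* For almost every $\boldsymbol\theta$, the selected sensors of class $j\ge1$ locate $\theta_j$ in an interval $(\alpha_j,\beta_j)$. Those of class 0 locate $\sum_j\theta_j$ in $(\alpha_0+\sigma,\beta_0+\sigma)$. All finite $\alpha_j$ and $\beta_j$ are multiples of $4\sigma$.

We have $V_Z=0$ if the closed box with sides $[\alpha_j,\beta_j]$, $j\ge1$, meets the slab $\alpha_0-\sigma\le\sum_ju_j\le\beta_0-\sigma$. Since
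$$\sum_{j\ge1}\beta_j>\alpha_0+\sigma,\qquad\sum_{j\ge1}\alpha_j<\beta_0+\sigma,$$
the box can miss the slab only if $\sum_{j\ge1}\alpha_j=\beta_0$, with both sides finite. In that case the objective is at least
$$\sum_{j\ge1}(\alpha_j-u_j)_++\Big(\sum_{j\ge1}u_j-\beta_0+\sigma\Big)_+\ge\sigma.$$
It equals $\sigma$ at $u_j=\alpha_j$, so $V_Z=\sigma$.

Call $\mathbf i\in[n]^k$ *covered* if $Z$ contains $(1,i_1),\ldots,(k,i_k)$ and $(0,\sum_ji_j)$. The exceptional case occurs exactly when $\boldsymbol\theta$ lies in the simplex
$$\Gamma_{\mathbf i}=\Big\{\theta_j>4\sigma i_j\text{ for all }j,\ \ \sum_j\theta_j<4\sigma\sum_ji_j+\sigma\Big\}$$
for some covered $\mathbf i$. These simplices are disjoint, so
$$I(Z)/L\to N\sigma\sum_{\mathbf i\text{ covered}}\mathbb P(\boldsymbol\theta\in\Gamma_{\mathbf i}).$$

*Step 3: counting.* The simplices are congruent and approach the origin as $\sigma\to0$. For small $\sigma$, the smallest of their probabilities is therefore at least $1-\delta$ times the largest.

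Full observation covers all $n^k$ indices. A set of $m$ sensors, with $n_j$ from class $j$, covers at most $\prod_{j=1}^kn_j\le(m/k)^k$. Hence
$$\liminf\rho\ge(1-\delta)(kn/m)^k=(1-\delta)(p/2m)^k.$$
Finally, $I_p$ has order $L$ and $M=O(L)$, so $I_p/\log(2+M)\to\infty$. ∎
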